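\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\operatorname{NN}}
\newcommand{\Pool}{\operatorname{Pool}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\nrm}{\mathrm{norm}}
\newcommand{\one}{\mathbf{1}}

\title{Does One Bump Suffice?\\
A Short Proof of Universal Approximation with Support Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios and Zamanlooy showed that networks with a piecewise linear
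activation and bilinear pooling are dense in $L^1_{\loc}(\R^d,\R^D)$ for a
topology which tracks supports as well as values. We prove this theorem in
about a page, using no approximation result except the density of step
functions. A second difference of the activation gives one compactly
supported network. Copies of it remove a fixed fraction of any $L^1$ error,
so the best possible error is zero. The argument works for every $d$, with
two hidden layers and no pooling. We also give short derivations of the
accompanying results: the properties of the topology, the non-universality
of analytic models and, from the rate of Shen, Yang and Zhang, a corrected
form of the quantitative estimate.
\end{abstract}

\section{Introduction}

When a target function vanishes outside a bounded set, one would like its
model to do the same. A small $L^1$ error does not ensure this. Kratsios and
Zamanlooy \cite{KZ} built the requirement into a topology $\tau$ on
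$L^1_{\loc}(\R^d,\R^D)$, the \emph{csL$^1$-topology}. A sequence can converge
in $\tau$ to a compactly supported function only if its supports eventually
stay in one cube.

Their main theorem \cite[Theorem 2]{KZ} says that, if $d$ is a power of two
and $\sigma$ is piecewise linear and not affine, then the class
$\NN^{\sigma+\Pool}$ of $\sigma$-networks with bilinear pooling is
$\tau$-dense. Their proof reduces to Lipschitz targets, applies a Lipschitz
extension theorem and the optimal ReLU approximation theorem of \cite{SYZ},
multiplies by a mask, and then changes the activation. We need none of these
steps, and we obtain a stronger statement.

\begin{theorem}[Universality with support control]\label{thm:main}
Let $d,D\ge1$, and let $\sigma\in C(\R)$ be piecewise linear with finitely
many pieces and not affine. Let $\NN^\sigma_2$ be the set of
$\sigma$-networks from $\R^d$ to $\R^D$ with two hidden layers and no pooling.
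\begin{enumerate}
\item[(i)] \textbf{Support control.} Every integrable function supported in
$[-n,n]^d$ is an $L^1$-limit of members of $\NN^\sigma_2$ supported in the
same cube.
\item[(ii)] \textbf{Universality.} The set $\NN^\sigma_2$, and hence
$\NN^{\sigma+\Pool}$, is $\tau$-dense in $L^1_{\loc}(\R^d,\R^D)$.
\end{enumerate}
\end{theorem}

\paragraph{The Idea of the Proof.}
There is no need to construct a good approximation. Suppose that a network
$\varphi\le1$ is supported in the unit cube and has integral $\theta>0$,
however small. Using it in place of the indicator of each cube approximates
any step function with relative error $1-\theta$. Networks can be added, so
the same can be done to the residual. The distance $\delta$ from a target to
the networks therefore satisfies $\delta\le(1-\theta)\delta$.

\paragraph{Rates.}
The quantitative companion \cite[Theorem 3]{KZ} takes its rate from
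\cite{SYZ}, and so do we. What becomes simpler is the control of the support,
which takes a single thresholding step. Theorem~\ref{thm:main} does not depend
on this part.

\begin{theorem}[Uniform rates inside the target's support]\label{thm:rate}
Let $f:\R^d\to\R^D$ be Lipschitz and compactly supported, and let $N,L$ be
positive integers. There is a ReLU network $\hat f$ without pooling such that:
\begin{enumerate}
\item[(i)] \textbf{Error.} For every $x\in\R^d$,
\[
\|f(x)-\hat f(x)\|\le
262\sqrt{dD}\,\Lip(f)\diam(\supp f)\,\big(N^2L^2\log_3(N+2)\big)^{-1/d}.
\]
\item[(ii)] \textbf{Support.} $\supp\hat f\subseteq\supp f$.
\item[(iii)] \textbf{Size.} The width is at most
$3^{d+3}\max\{d\lfloor N^{1/d}\rfloor,N+2\}+2d+2D$, and the depth is at most
$D(11L+2d+18)+2$.
\end{enumerate}
These networks converge to $f$ in $\tau$ as $L\to\infty$.
\end{theorem}

Up to the absolute constant in (i), these bounds are at least as good as those
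of \cite[Lemmas 4 and 5]{KZ}, from which \cite[Theorem 3]{KZ} is deduced. We do
not claim the depth formula printed in that theorem, which needs a correction
(Section~\ref{sec:depth}).

\paragraph{Which Other Models Are Universal?}
Our proof also gives an exact test, which contains the negative results
\cite[Propositions 1 and 2]{KZ}.

\begin{proposition}[One-bump criterion]\label{prop:test}
Let $\Sigma\subseteq C(\R)$ be a family of activations. Each of the classes
$\NN^\Sigma$ and $\NN^{\Sigma+\Pool}$ is $\tau$-dense if and only if it has a
compactly supported member with non-zero integral. No set of analytic
functions is $\tau$-dense.
\end{proposition}

\subsection{Relation to Earlier Work}

For ReLU, density of two-hidden-layer networks in $L^p(\R^d)$ is due to Wang
and Qu \cite{WQ}. They build a tent function and apply radial-basis
approximation techniques (see \cite{PS}) to its translates and dilates. The
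plan of using one bump is thus already in their work. Nguyen, Westerhout,
Nguyen and Guo \cite{NWNG} obtain rates along these lines by convolution and
discretization. The most elementary ReLU argument we know is that of Lee
\cite[Lemma 4]{Lee}. It approximates the indicator of a box by a network with
an exact plateau and a shrinking transition region. These constructions give
compactly supported approximants, but concern ReLU and the norm topology.
Zhang \cite[Lemma 9]{Zhang} confines the support of a ReLU approximant to a box
by using a mask and Yarotsky's approximate product, which vanishes when either
factor does.

A general $\sigma$ needs its own argument. The proof in \cite{KZ} appeals to
\cite[Proposition 1]{Yar}. In the direction required, that result reproduces a
ReLU network by a $\sigma$-network only on a bounded set, which leaves the
support uncontrolled. Indeed, if $\sigma$ is bounded, no network with a hidden
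layer equals ReLU on the whole line. Lemma~\ref{lem:bump} treats all $\sigma$
with one formula. It can be so short because Lemma~\ref{lem:span} asks nothing
about the shape of the bump: there is no plateau to build, no transition
region to estimate and no convolution to discretize.

The individual devices are not new. Zooming in on a breakpoint is used in
\cite{Yar}, differences of activations in \cite{Fun,WQ}, and thresholded sums
of one-dimensional bumps in \cite{LF}. Lemma~\ref{lem:span} is a form of a
known spanning theorem. Removing a fixed fraction of the error is the idea of
Filippov and Oswald \cite{FO}, and the last step is the argument behind
Riesz's lemma. Soft thresholding is familiar from \cite{DJ}. Our contribution
is to combine these into a direct proof of the full theorem.

\subsection*{Organization of the Paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:top} defines $\tau$
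and reduces density to a statement about cubes. Section~\ref{sec:proofs} proves
the results above; the whole proof of Theorem~\ref{thm:main} is
Lemma~\ref{lem:cube} and Section~\ref{sec:main}. Section~\ref{sec:disc}
examines the hypotheses. The appendix recovers the properties of $\tau$ in
\cite[Theorem 1]{KZ}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$ for ReLU.

\subsection{Feedforward Networks}
A network with activations in $\Sigma$ and \emph{depth} $J$, that is, with $J$
hidden layers, is a map
\[
A_J\circ S_J\circ A_{J-1}\circ\dots\circ S_1\circ A_0 .
\]
Here the $A_j$ are affine, and $S_j$ applies a member of $\Sigma$ to each
coordinate. The \emph{width} is the largest dimension of a hidden layer. These
maps form $\NN^\Sigma$. In the larger class $\NN^{\Sigma+\Pool}$, any $S_j$ may
be followed by a pooling layer, which multiplies coordinates in pairs. For
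$\Sigma=\{\sigma\}$ we write $\sigma$ in place of $\Sigma$.

For $\varphi:\R^d\to\R$, put
\[
V(\varphi)=\operatorname{span}\big\{x\mapsto\varphi(\lambda x+b)\,v:\
\lambda>0,\ b\in\R^d,\ v\in\R^D\big\}.
\]
If $\varphi$ is a network, then every member of $V(\varphi)$ is a network of the
same kind and depth, obtained by running copies of $\varphi$ side by side.

\subsection{Spaces of Integrable Functions}
We abbreviate $L^1(\R^d,\R^D)$ to $L^1$, and similarly for $L^1_{\loc}$. The
first carries its norm topology $\tau_{\nrm}$. The second carries the topology
$\tau_{\loc}$ of $L^1$-convergence on bounded sets. Let $Q_n=[-n,n]^d$, and let
$L^1_n\subseteq L^1$ be the Banach space of functions vanishing almost
everywhere outside $Q_n$.

A \emph{step function} in $L^1_n$ is a finite sum $\sum_C\one_C\,v_C$, where
$v_C\in\R^D$ and the $C\subseteq Q_n$ are axis-parallel cubes with disjoint
interiors. Step functions are dense in $L^1_n$, since continuous functions on
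$Q_n$ are dense and are uniformly continuous.

\section{The CSL$^1$-Topology}\label{sec:top}

\begin{definition}[{\cite[Section 3]{KZ}}]
Let $L^1_c=\bigcup_nL^1_n$, and let $\tau_c$ be the finest locally convex
topology on $L^1_c$ for which all the inclusions $L^1_n\to L^1_c$ are
continuous. Then $\tau$ is the topology on $L^1_{\loc}$ with subbase
$\tau_c\cup\tau_{\nrm}\cup\tau_{\loc}$.
\end{definition}

We use cubes, as does \cite[Theorem 1]{KZ}. Any increasing sequence of compact
sets which eventually contains each cube gives the same topology, because each
Banach space of either sequence lies in one of the other.

\begin{lemma}[Reduction to a cube]\label{lem:cube}
Let $U\in\tau$ be non-empty. Then $U\cap L^1_n$ is norm-open in $L^1_n$ for
every $n$, and it is non-empty for some $n$.
\end{lemma}

\begin{proof}
The first claim holds for each set of the subbase, hence for $U$. Take
$f\in U$. If $f\in L^1_c$, we are done. Otherwise no member of $\tau_c$
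contains $f$, so $f$ lies in a finite intersection of members of
$\tau_{\nrm}\cup\tau_{\loc}$ that is contained in $U$. A member of
$\tau_{\nrm}$ can occur only if $f\in L^1$. The functions
$\one_{Q_n}f\in L^1_n$ tend to $f$ in $\tau_{\loc}$, and also in norm if
$f\in L^1$. So they eventually lie in $U$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Establishing Theorem~\ref{thm:main}: Universality from One Bump}
\label{sec:main}

\begin{lemma}[One bump exists]\label{lem:bump}
For $\sigma$ as in Theorem~\ref{thm:main}, some $\sigma$-network
$\varphi:\R^d\to\R$ with two hidden layers and no pooling is non-negative,
compactly supported and not identically zero.
\end{lemma}

\begin{proof}
Let $a$ be the leftmost point at which the slope of $\sigma$ changes, and let
$c\ne0$ be the change. Choose $h>0$ so that $\sigma$ is affine on $[a,a+h]$.
Set
\[
s(t)=\frac{\sigma(a+ht)}{ch},\qquad \rho(t)=s(t)-2s(t-1)+s(t-2).
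\]
On $(-\infty,1]$, the function $s$ is an affine function plus $t_+$. For large
$t$ it is affine. Second differences annihilate affine functions, so
\[
\rho(t)=t_+\quad\text{for }t\le1,\qquad \rho(t)=0\quad\text{for large }t.
\]
Thus $\rho$ has compact support and attains a maximum $M\ge\rho(1)=1$. Define
\[
\varphi(x)=\rho\Big(1-\sum_{i=1}^d\big(M-\rho(x_i)\big)\Big).
\]
This is a $\sigma$-network with hidden layers of sizes $3d$ and $3$. The
argument of the outer $\rho$ is at most $1$, so $\varphi$ is its positive part.
If every $x_i$ maximizes $\rho$, then $\varphi(x)=1$. If some
$x_i\notin\supp\rho$, then the argument is at most $1-M\le0$, and
$\varphi(x)=0$.
\end{proof}

\begin{lemma}[One bump suffices]\label{lem:span}
Let $\varphi:\R^d\to\R$ be continuous and compactly supported, with
$\int\varphi\ne0$. Then $V(\varphi)\cap L^1_n$ is norm-dense in $L^1_n$ for
every $n$.
\end{lemma}

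\begin{proof}
Translating $\varphi$, dilating it and multiplying it by a non-zero constant do
not change $V(\varphi)$. So assume that $\supp\varphi\subseteq[0,1]^d$, that
$\varphi\le1$, and that $\theta=\int\varphi\in(0,1]$. For a cube
$C=z+r[0,1]^d$, put $\varphi_C(x)=\varphi((x-z)/r)$. Then $\varphi_C$ is
supported in $C$, and
\[
\|\one_C-\varphi_C\|_{L^1}=\int_C(1-\varphi_C)=(1-\theta)|C|.
\]
Let $\delta(f)$ be the distance from $f\in L^1_n$ to the subspace
$V_n=V(\varphi)\cap L^1_n$. Comparing a step function $f=\sum_C\one_Cv_C$ with
$\sum_C\varphi_Cv_C\in V_n$ gives
\[
\delta(f)\le(1-\theta)\|f\|_{L^1}.
\]
Both sides are continuous in $f$, so this holds for all $f\in L^1_n$. Hence,
for every $g\in V_n$,
\[
\delta(f)=\delta(f-g)\le(1-\theta)\|f-g\|_{L^1}.
\]
Taking the infimum over $g$ gives $\delta(f)\le(1-\theta)\delta(f)$, so
$\delta(f)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
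The network $\varphi$ of Lemma~\ref{lem:bump} has positive integral, and
$V(\varphi)\subseteq\NN^\sigma_2$. So Lemma~\ref{lem:span} gives (i). By
Lemma~\ref{lem:cube}, every non-empty $U\in\tau$ contains a non-empty open
subset of some $L^1_n$. By (i), that subset meets $\NN^\sigma_2$. This proves
(ii).
\end{proof}

\subsection{Establishing Theorem~\ref{thm:rate}: Support Control by
Thresholding}

We use the following case of \cite[Theorem 1.1]{SYZ}. \emph{If
$u:[0,1]^d\to\R$ is Lipschitz and $N,L$ are positive integers, then some ReLU
network $g$ of width at most $3^{d+3}\max\{d\lfloor N^{1/d}\rfloor,N+2\}$ and
depth at most $11L+2d+18$ satisfies}
\[
\sup_{[0,1]^d}|u-g|\le131\sqrt d\,\Lip(u)\,
\big(N^2L^2\log_3(N+2)\big)^{-1/d}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We may assume $f\ne0$. Its support lies in a cube $C=z+r[0,1]^d$ with
$r=\diam(\supp f)$, and $f=0$ on $\partial C$ by continuity. After rescaling,
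the quoted result gives networks $g_1,\dots,g_D$ with $|f_j-g_j|\le\eta$ on
$C$, where
\[
\eta=131\sqrt d\,\Lip(f)\,r\,\big(N^2L^2\log_3(N+2)\big)^{-1/d}.
\]
Let $\Lambda$ be a common Lipschitz constant of the $g_j$ on $\R^d$ for the
$\ell^1$-norm. Define
\[
p(x)=\eta+\Lambda\sum_{i=1}^d\big((z_i-x_i)_++(x_i-z_i-r)_+\big),
\qquad
\hat f_j=(g_j-p)_+-(-g_j-p)_+ .
\]
The sum is the $\ell^1$-distance from $x$ to $C$. We have
$|\hat f_j-g_j|\le p$ everywhere, and $\hat f_j=0$ wherever $|g_j|\le p$.

On $C$ we have $p=\eta$. So $|\hat f_j-f_j|\le2\eta$ there, and $\hat f_j$
vanishes wherever $f_j$ does. For $x\notin C$, let $y\in\partial C$ be the
nearest point of $C$. Then $|g_j(y)|\le\eta$, so
\[
|g_j(x)|\le\eta+\Lambda\|x-y\|_{\ell^1}=p(x),
\]
and $\hat f_j(x)=0=f_j(x)$. This proves (ii) and gives
$\|f-\hat f\|\le2\eta\sqrt D$, which is (i).

For (iii), run the networks $g_j$ one after another. Carry $x$ and the finished
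outputs along by means of $t=t_+-(-t)_+$, at a cost of at most $2d+2D$ neurons
per layer. One further layer holds the $(\pm g_j)_+$ and the $2d$ terms of $p$.
A last layer holds the $(\pm g_j-p)_+$.

Finally, as $L\to\infty$ the networks converge to $f$ in a fixed $L^1_n$, and
hence in $\tau$ by Lemma~\ref{lem:cube}.
\end{proof}

\subsection{Establishing Proposition~\ref{prop:test}: A Bump Is Also Necessary}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
The set $U=L^1_c\cap\{f\in L^1:\int f\ne0\}$ is non-empty and $\tau$-open, so
every dense set meets it. It contains no analytic function, since a compactly
supported analytic function is zero. Conversely, suppose that one of the two
classes meets $U$. Some coordinate $\varphi$ of such a network satisfies the
hypotheses of Lemma~\ref{lem:span}. The class contains $V(\varphi)$, which is
$\tau$-dense by Lemmas~\ref{lem:cube} and~\ref{lem:span}.
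\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Would One Hidden Layer Do?}
Without pooling it would not when $d\ge2$, as is known (see \cite{WQ,vN}). Such
a network is a finite sum $g(x)=\sum_jg_j(w_j\cdot x)$. Choose non-zero vectors
$u_j\perp w_j$. The product of the commuting operators
$h\mapsto h(\cdot+u_j)-h$ annihilates $g$. Each of them maps compactly
supported functions injectively to compactly supported functions. So $g$ has
compact support only if $g=0$.

\subsection{Do the Conventions Lose Any Generality?}
We require finitely many pieces, as in the formal definition
\cite[Example 1]{KZ}. With infinitely many pieces the theorem can fail, even
with pooling. Take $\sigma(t)=\operatorname{dist}(t,\mathbb Z)$. A network with
a hidden layer has the form $g(x)=G(Ax)$, where $A$ is an $m\times d$ matrix
and $G$ is continuous and $\mathbb Z^m$-periodic. Dirichlet's approximation
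theorem gives integers $q_k\to\infty$ with $q_kAe_1\to0$ modulo $\mathbb Z^m$.
Then $g(x+q_ke_1)\to g(x)$ for every $x$, so $g$ has compact support only if
$g=0$.

Our networks end with an affine map, as do those used in the proofs of
\cite{KZ}. The recursion displayed in \cite[Section 2.1]{KZ} ends with a
translation only. For unbounded $\sigma$, this costs us just one more layer.
Such a $\sigma$ is affine with non-zero slope on a half-line, so any bounded
output $g$ can be written as $\sigma(\alpha g+\beta)+\gamma$. For bounded
$\sigma$ the final affine map is necessary. Without it the compactly supported
networks would be uniformly bounded, and so could not be dense.

\subsection{How Does the Depth Depend on the Target?}\label{sec:depth}
Theorem~\ref{thm:rate} reaches accuracy $\varepsilon$ with
\[
L=\left\lceil\frac{1}{N\sqrt{\log_3(N+2)}}
\left(\frac{262\sqrt{dD}\,\Lip(f)\diam(\supp f)}{\varepsilon}\right)^{d/2}
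\right\rceil .
\]
The depth printed in \cite[Theorem 3(v)]{KZ} has other dimensional constants
and an additional metric-capacity factor. Its leading term is proportional to
$\varepsilon^{-d/2}\Lip(f)^d$, and these two exponents are incompatible.
Replacing $(f,\varepsilon)$ by $(\lambda f,\lambda\varepsilon)$ multiplies that
term by $\lambda^{d/2}$. Taking $\lambda$ small and rescaling the output, we
would approximate every $f$ arbitrarily well by networks of one fixed size.
Along a line, each coordinate of such a network is piecewise polynomial, with
boundedly many pieces of bounded degree. It therefore changes sign a bounded
number of times, whereas the target may change sign arbitrarily often. This is
why we prove the estimate with $\Lip(f)^{d/2}$.

\section*{Conclusion}
A class of feedforward networks is universal for the csL$^1$-topology exactly
when it contains one compactly supported function with non-zero integral. Every
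non-affine continuous activation with finitely many linear pieces provides such
a function with two hidden layers. The theorem of Kratsios and Zamanlooy
follows, without pooling and in every dimension.

\appendix
\section{Appendix: The Remaining Properties of the Topology}

The following proposition contains \cite[Theorem 1]{KZ}. It is not used in the
proofs above. The argument for (ii) is the classical one for inductive limits
(see \cite{DS}).

\begin{proposition}[Properties of $\tau$]\leavevmode
\begin{enumerate}
\item[(i)] The topology $\tau$ is strictly finer than $\tau_{\loc}$, and its
restriction to $L^1$ is strictly finer than $\tau_{\nrm}$.
\item[(ii)] If $f_k\to f\in L^1_c$ in $\tau$, then $\|f_k-f\|_{L^1}\to0$, and
some $L^1_N$ contains $f$ and all but finitely many $f_k$.
\item[(iii)] A set $\mathcal F\subseteq L^1_{\loc}$ is $\tau$-dense if every
compactly supported Lipschitz function $f$ lies in the norm closure of
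$\mathcal F\cap L^1_m$ for some $m=m(f)$.
\item[(iv)] No singleton is $\tau$-open.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The inclusions hold by definition. Fix $v\ne0$. The $\tau$-open set $L^1_c$
contains $0$ but none of the functions $k^{-1}e^{-\|x\|}v$, which tend to $0$
in both $\tau_{\nrm}$ and $\tau_{\loc}$.

(ii) Norm balls and $L^1_c$ are $\tau$-open. So $\|f_k-f\|_{L^1}\to0$, and
after discarding finitely many terms we have $f_k\in L^1_c$ for all $k$.
Suppose that no $L^1_N$ contains all the $f_k-f$. Then there are
$k_1<k_2<\cdots$ with $a_j=\int_{\R^d\setminus Q_j}\|f_{k_j}-f\|>0$. Consider
the seminorm
\[
q(g)=\sum_{j\ge1}a_j^{-1}\int_{\R^d\setminus Q_j}\|g\|,\qquad g\in L^1_c .
\]
On $L^1_n$ only the terms with $j<n$ contribute. So $q$ is continuous on each
$L^1_n$, and hence for $\tau_c$. The $\tau$-neighbourhood
$\{g\in L^1_c:q(g-f)<1\}$ of $f$ contains no $f_{k_j}$, a contradiction.

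(iii) By Lemma~\ref{lem:cube} and Theorem~\ref{thm:main}(i), a non-empty
$U\in\tau$ contains a compactly supported ReLU network $f$, which is Lipschitz.
For $m=m(f)$, the set $U\cap L^1_m$ is a norm neighbourhood of $f$ in $L^1_m$.
It therefore meets $\mathcal F$.

(iv) By Lemma~\ref{lem:cube}, every non-empty open set contains a ball of some
$L^1_n$.
\end{proof}

\end{document}
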